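# Exact Fair Regression in Almost Linear Time on Smooth Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies least squares regression with an empirical demographic parity constraint at every real threshold. Let $m$ be the number of observations. For a fixed number of features, a fixed positive tolerance and any $\zeta>0$, we compute a global optimum in $O(m^{1+\zeta})$ real arithmetic operations, with probability tending to one. The observations must be i.i.d., the features must have smooth, rapidly decaying densities, and the two groups must overlap. We assume no uniqueness, curvature or constraint qualification, and we do not discretize the thresholds. On worst-case inputs, the exponent of $m$ must grow with the number of features unless the exponential time hypothesis fails. The algorithm branches on the direction of the coefficient vector and uses cuts that are valid with high probability. The main step is a hitting-set theorem, which shows that a few threshold intervals of different lengths suffice to bound each node.

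## 1 Introduction

Regression scores inform decisions about credit, admissions and medical care, often through a cutoff that is unknown when the model is trained. Demographic parity asks that every cutoff select the protected group at about the same rate as the whole population. Imposing this during training gives a non-convex, discontinuous problem with one constraint for each real cutoff.

Many training methods replace these constraints by a convex proxy. Deza, Gómez and Atamtürk (2024) keep the indicator functions. They restrict the cutoffs to a finite grid, derive the convex hull of the single-observation subproblem, and obtain a strong mixed-integer formulation. On their synthetic instances, exact solutions give the best trade-off between accuracy and fairness. However, branch-and-bound does not scale much beyond one hundred observations, even with ten features.

Their work raises the question of whether exact fair training must be expensive when features are few and observations are many. We show that, asymptotically, it need not be when the data are sampled from a smooth population with overlapping groups. Our result applies to their original problem, before the grid is introduced.

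### 1.1 Problem Statement

The sample consists of triples $(x_i,y_i,a_i)\in\mathbb R^n\times\mathbb R\times\{0,1\}$, $i\in[m]$, of which $m_1$ have $a_i=1$. The disparity of a model $w\in\mathbb R^n$ is

$$g(w)=\max_{b\in\mathbb R}\Big|\frac1{m_1}\sum_{i:a_i=1}\mathbf 1(w^\top x_i>b)-\frac1m\sum_{i=1}^m\mathbf 1(w^\top x_i>b)\Big|.$$

We consider problem (3) of Deza et al.:

$$\min_{w\in\mathbb R^n}\ L(w):=\sum_{i=1}^m(w^\top x_i-y_i)^2\quad\text{s.t.}\quad g(w)\le\epsilon .\tag{FR}$$

The observations are independent copies of a triple $(x,y,a)$ with $\pi=\mathbb P(a=1)\in(0,1)$. Let $f$ be the density of $x$, and let $q(x,y)=\mathbb P(a=1\mid x,y)$. We make two assumptions.

**(S) Smoothness.** In each group, $x$ has a Schwartz density. That is, the density is smooth, and it and all its derivatives decay faster than any polynomial.

**(O) Overlap.** On every bounded set, $\omega(x)=f(x)\,\mathbb E[q(1-q)\mid x]$ is bounded below by a positive constant.

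For example, both hold if $(x,y)$ is a finite mixture of nondegenerate Gaussians in each group. The response need not follow a linear model or have finite moments.

We use the real RAM model, in which arithmetic, comparisons and roots of polynomials of bounded degree have unit cost.

### 1.2 Related work

Agarwal, Dudík and Wu (2019) reduce fair regression to calls to an optimization oracle and return an approximately optimal randomized predictor. Woodworth et al. (2017) and Komiyama et al. (2018) obtain tractable problems by constraining moments. Optimal transport describes the best unrestricted predictor that may use the group attribute (Chzhen et al., 2020; Wang, Zhang and Wong, 2026). Choi et al. (2025) give further convexifications for step-function penalties. These results do not bound the time needed to solve (FR) exactly.

The general exact method for (FR) enumerates the $O(m^{2(n-1)})$ possible orderings of the predictions (Cover, 1967). Enumeration for the simpler 0–1 loss also has an exponent that grows with $n$ (He and Little, 2023). We know of no published algorithm for (FR) whose exponent is independent of $n$.

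Our proof borrows several ideas. Grill, Valko and Munos (2018) maximize a one-dimensional Brownian path using bounds that hold with high probability. The scale $m^{-1/3}$, at which curvature and sampling noise balance, is that of Kim and Pollard (1990). Proposition 3 is an isolation lemma in the style of Beier and Vöcking (2006) and Röglin and Teng (2009). Proposition 4 is modeled on Razborov's (1995) encoding proof of Håstad's switching lemma. Bounding the number of rounds by a number of disjoint sets follows the block-sensitivity argument of Beals et al. (2001).

### 1.3 Contributions and Outline

**Contributions.** The main result is the following.

**Theorem 1.** *Fix $n\ge2$, $\epsilon\in(0,1)$ and $\zeta>0$. There is a deterministic algorithm, depending only on these parameters, with the following properties under every law satisfying (S) and (O).*

1. *It returns a global minimizer of (FR) with probability $1-O(m^{-c})$, for every $c>0$.*
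2. *It uses $O(m^{1+\zeta})$ operations with probability tending to one.*

*The implied constants may depend on the law and on the fixed parameters.*

The output is optimal for the given sample, with no slack in the loss or the constraint. The population problem may have a continuum of optimal solutions or of binding thresholds.

There are two difficulties. First, branch-and-bound might keep $m^{\Omega(n)}$ nodes alive. Second, a single node has polynomially many non-convex constraints, and different models in it can violate different ones. A general solver would again take time $m^{\Omega(n)}$.

One argument handles both. A model that beats the optimum but is slightly unfair can be repaired by changing group labels near a bounded number of thresholds. Such changes barely alter the law of the sample. A minimal repair can also be identified from the repaired sample, up to a bounded number of choices. Hence there are few minimal repairs.

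**Outline.** In §2 we introduce the disparity field and the relabeling argument. In §3 we prove the hitting-set theorem. In §4 we give the algorithm and prove Theorem 1. In §5 we treat worst-case inputs and extensions.

## 2 The disparity field

### 2.1 Notation and basic estimates

Let $\Theta=\{\theta:\|\theta\|_\infty=1\}$. The *direction* of $w\ne0$ is $w/\|w\|_\infty$. A *cube* is a closed dyadic subcube of a facet of $\Theta$. Define

$$Z(\theta,t)=\frac1{m_1}\sum_{i:a_i=1}\mathbf 1(\theta^\top x_i>t)-\frac1m\sum_i\mathbf 1(\theta^\top x_i>t),$$

$$D(\theta,t)=\mathbb P(\theta^\top x>t\mid a=1)-\mathbb P(\theta^\top x>t).$$

For a function $F$ on $\Theta\times\mathbb R$, let $g_F(w)=\sup_t|F(\theta,t)|$, where $\theta$ is the direction of $w$, and let $g_F(0)=0$. Thus $g=g_Z$.

If $F-Z$ is continuous, then $g_F$ is lower semicontinuous. Indeed, right-continuity lets us restrict the supremum to $t\notin\{\theta^\top x_i\}$, and $F$ is continuous at those points. Almost surely $L$ is a positive definite quadratic. Hence, for closed $Q\subseteq\Theta$ and $\tau\ge0$, the minimum

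$$V_Q(\tau)=\min\{L(w):w\in\mathbb R_+Q,\ g(w)\le\tau\}\le L(0)$$

is attained. We write $V=V_\Theta$.

Fix a rational $\gamma\in(0,1/100)$, to be chosen at the end. Let $N$ be the power of two in $[m^\gamma,2m^\gamma)$, and put

$$\Lambda=\lceil\log m\rceil,\qquad\sigma(s)=\sqrt{s/m},\qquad\delta(s)=N\sigma(s),\qquad A(s)=\sigma(s)/N^4 .$$

Here $\sigma(s)$ is the size of the sampling noise at scale $s$, $\delta(s)$ will be the accuracy of a cut, and $A(s)$ will be the height of a repair. Throughout, $m$ is sufficiently large. Constants may depend on $n$, $\epsilon$, $\gamma$, the law and the exponent $c$ in the failure probability. In an expression $N^{O(n)}$, the exponent depends only on $n$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets of bounded VC dimension, with probability at least $1-e^{-\Lambda^2}$ the empirical measure satisfies

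$$|\mathbb P_m(G)-\mathbb P(G)|=O\big(\Lambda\sqrt{\mathbb P(G)/m}+\Lambda^2/m\big)\quad\text{for all $G$ in the class.}\tag{1}$$

**Proposition 1.** *On the product of each facet with $\mathbb R$, every partial derivative of $D$ is bounded. There is an event $\Omega$ of probability at least $1-e^{-\Lambda^2}$ on which $|m_1/m-\pi|$ and $\sup|Z-D|$ are $O(\Lambda/\sqrt m)$, and the following holds. If $\theta,\theta'$ lie in one facet and $\|(\theta,t)-(\theta',t')\|_\infty\le s$ with $1/m\le s\le1$, then*

$$|(Z-D)(\theta,t)-(Z-D)(\theta',t')|=O(\Lambda^2\sigma(s)),\tag{2}$$

$$\#\{i:\theta^\top x_i\ge t,\ \theta'^\top x_i\le t'\}=O(ms+\Lambda^2).\tag{3}$$

*Proof.* By symmetry, consider the facet $\theta=(1,\vartheta)$, and write $x=(v,z)$. The halfspace is $\{v>t-\vartheta^\top z\}$. Each derivative of its probability in a group is the integral over $z$ of a monomial in $z$ times a derivative of that group's density at $(t-\vartheta^\top z,z)$. These integrals are bounded by (S).

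In the set counted in (3), $v$ lies in an interval of length at most $s(1+\|z\|_1)$. By (S), this set has probability $O(s)$. Now apply (1) to intersections of at most two halfspaces, with or without a restriction on $a$. Replacing $m/m_1$ by $1/\pi$ changes the increment in (2) by $O(s\Lambda/\sqrt m)$ beyond the deviation given by (1). ∎

Fix an integer $T$ with $|D|\le\epsilon/8$ for $|t|\ge T$. On $\Omega$ we have $|Z|\le\epsilon/4$ there. The algorithm will not need to know $T$.

### 2.2 Perturbing the field by relabeling

A width $\rho$ is *admissible* if it is a power of two in $[N^{12}/m,\,1/N]$. A *block* is an interval $J=[j\rho,(j+1)\rho)\subseteq[-T,T)$ of admissible width, with $j\in\mathbb Z$. We write $3J,5J,7J$ for its dilations about its center. Let $\kappa_J$ be the trapezoid that equals one on $3J$, vanishes outside $5J$, and is linear in between.

Given $\theta_0\in\Theta$, let $\chi$ be the uniform density on the unit ball of $\theta_0^\perp$, and let a subscript $\perp$ denote projection onto $\theta_0^\perp$. Define

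$$u_{\theta_0,J}(x)=-\|\theta_0\|_2\,\kappa_J'(\theta_0^\top x)\,\chi(x_\perp),\qquad\beta_{\theta_0,J}(\theta,t)=\int_{\theta^\top x>t}u_{\theta_0,J}(x)\,dx .$$

The function $u=u_{\theta_0,J}$ is supported in a fixed bounded set, and

$$\int u=0,\qquad\sup|u|=O(1/\rho),\qquad\int|u|=O(1),\qquad\int u^2=O(1/\rho).\tag{4}$$

Write $\theta=\alpha\theta_0+\theta_\perp$. Integrating along $\theta_0$ gives

$$\beta_{\theta_0,J}(\theta,t)=\operatorname{sgn}(\alpha)\,\mathbb E_{z\sim\chi}\,\kappa_J\big((t-\theta_\perp^\top z)/\alpha\big),$$

with value zero if $\alpha=0$. The function $\beta=\beta_{\theta_0,J}$ has three properties.

- **(B1)** $|\beta|\le1$ and $\beta(\theta_0,\cdot)=\kappa_J$. By (4), $\beta$ is $O(1/\rho)$-Lipschitz.
- **(B2)** For a constant power of two $c_0\le1$, if $\|\theta-\theta_0\|_\infty\le c_0\rho$, then $\beta(\theta,\cdot)$ is nonnegative, equals one on $J$, and vanishes outside $7J$.
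- **(B3)** If $|\beta(\theta,t)|\ge\lambda>0$, then $(\theta,t)$ or $(-\theta,-t)$ is within $O(\rho/\lambda)$ of $\{\theta_0\}\times J$.

For (B2), the argument of $\kappa_J$ differs from $t$ by $O(\|\theta-\theta_0\|_\infty)$ whenever either is bounded. For (B3), the variable $\theta_\perp^\top z$ has density $O(1/\|\theta_\perp\|_2)$, so $\|\theta_\perp\|_2=O(\rho/\lambda)$. The claim follows because $\big||\alpha|-1\big|\le\|\theta_\perp\|_2$ and $t=\alpha s+\theta_\perp^\top z$ for some $s\in5J$ and $\|z\|_2\le1$.

A *perturbation* is a sum $\varphi=\sum_jh_j\beta_{\theta_j,J_j}$ of $O(1)$ terms with $|h_j|\le\sigma(\rho_j)/N$, where $\rho_j$ is the width of $J_j$. Its *height* is $\max_j|h_j|$. Every perturbation is $O(1)$-Lipschitz.

**Proposition 2 (Relabeling).** *Let $(\varphi_\iota)$ be a nonrandom family of $m^{O(1)}$ perturbations of height at most $h$, where $\Lambda^2/m\le h\le1$. Put $\eta=\Lambda^2\sqrt{h/m}$. Let a measurable map, called the decoder, assign to every sample a list of at most $C$ indices.*

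*Call $\iota$ recoverable if the decoder lists $\iota$ on every sample that has the same pairs $(x_i,y_i)$ as the given one and whose field $Z'$ satisfies*

$$\sup|Z'-Z-\varphi_\iota|\le\eta .\tag{5}$$

*Then the expected number of recoverable indices is at most $6C+1$.*

*Proof.* Fix $\iota$, and set

$$u=\pi\sum_jh_ju_{\theta_j,J_j},\qquad q'=q+q(1-q)\,u/\omega .$$

By (4) and (O), we have $|u/\omega|=O(1/N)$, $\int u^2/\omega=O(1/(mN^2))$ and $\int|u|=O(h)$. In particular $q'\in[0,1]$. Using independent uniform variables $U_i$, realize the labels as $a_i=\mathbf 1(U_i<q(x_i,y_i))$, and define $a_i'=\mathbf 1(U_i<q'(x_i,y_i))$.

*The relabeled sample satisfies (5).* We have $\mathbb P(a\ne a')=\int|u|=O(h)$ and

$$\mathbb P(a'=1,x\in G)-\mathbb P(a=1,x\in G)=\int_Gu .$$

The right side is $\pi\varphi_\iota(\theta,t)$ for $G=\{\theta^\top x>t\}$, and zero for $G=\mathbb R^n$. Apply (1) separately to the two directions of label change. The empirical version of the left side is then within $O(\Lambda\sqrt{h/m})$ of the right side, uniformly in $G$. Since $m_1/m=\pi+O(\Lambda/\sqrt m)$, inequality (5) fails with probability $O(e^{-\Lambda^2})$.

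*The relabeled sample has a comparable law.* Its likelihood ratio is $\prod_i(1+\xi_i)$, where $\xi=(a-q)u/\omega$. Here $\mathbb E\xi=0$ and $\mathbb E\xi^2=\int u^2/\omega$. Put $s=\Lambda^2$. Since $|s\xi|\le1$, we have $(1+\xi)^s\le1+s\xi+s^2\xi^2$. The $L^s$ norm of the likelihood ratio is therefore at most $\exp(ms\,\mathbb E\xi^2)\le2$. By Hölder's inequality, an event of probability $p$ for the original sample has probability at most

$$2p^{1-1/s}\le6(p+e^{-\Lambda^2})$$

for the relabeled sample.

Consequently, $\mathbb P(\iota\text{ is recoverable})\le6\,\mathbb P(\iota\text{ is listed})+O(e^{-\Lambda^2})$. Summing over $\iota$ completes the proof. ∎

## 3 Few thresholds matter

In §3.1 we show that each nearly feasible model is nearly binding on a bounded number of blocks. In §3.2 we pass from one model to all models that improve on the optimum.

### 3.1 Nearly binding thresholds

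**Proposition 3.** *Let $\Phi$ be a nonrandom family of $m^{O(1)}$ perturbations, and let $c>0$. With probability at least $1-m^{-c}$, the following holds for all $\varphi\in\Phi$, $\theta\in\Theta$, $\tau\in[0,2]$, admissible $\rho$ and intervals $I\subseteq[-T,T)$.*

*If $|(Z+\varphi)(\theta,t)|\le\tau+NA(\rho)$ on $I$, then only $O(1)$ blocks of width $\rho$ contain a point $t\in I$ with $|(Z+\varphi)(\theta,t)|\ge\tau-NA(\rho)$.*

*Proof.* Put $\Delta=NA(\rho)\ge N^3/m$. Round $\theta$ and $\tau$ to grids of mesh $1/m$. On $\Omega$, this changes the quantities involved by $O(\Lambda^2/m)=o(\Delta)$. Shrink $I$ to a union of blocks, which loses at most two blocks, and treat the two signs separately.

There are now $m^{O(1)}$ cases. Fix one, and write $W(t)=\pm(Z+\varphi)(\theta,t)-\tau$. For a constant $k$, consider the event that $W\le2\Delta$ on $I$ and that $W\ge-2\Delta$ somewhere in each of $5k$ blocks of $I$. We show that this event has probability $O(N^{-k})$. A union bound with $k$ large then proves the proposition.

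On this event, choose $k$ of these blocks, $J_1,\dots,J_k$, so that the intervals $5J_i$ are disjoint. For each $(j_1,\dots,j_k)\in[N]^k$, consider the perturbation

$$\pm\sum_{i=1}^k10j_i\Delta\,\beta_{\theta,J_i},$$

with the same sign as in $W$. Its height is at most $10N\Delta\le\sigma(\rho)/N$, and the error $\eta$ in Proposition 2 is at most $\Delta$. For any sample satisfying (5), the corresponding function $W'$ has two properties:

$$W'\le3\Delta\ \text{ on }I\setminus\bigcup_i5J_i,\qquad\Big|\sup_{I\cap5J_i}W'-10j_i\Delta\Big|\le3\Delta\ \text{ for each }i .$$

Let the decoder list every tuple $(J_i,j_i)_{i\le k}$ with these properties. If two tuples are listed, each dilated block of the second meets a dilated block of the first. The blocks also determine the integers $j_i$. The list therefore has at most $(9k)^k$ entries.

On our event, $N^k$ indices are recoverable. Proposition 2 bounds its probability by $O(N^{-k})$. ∎

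Let $k_0$ be the bound on the number of blocks for $\Phi=\{0\}$, and let $\Omega_0$ be the intersection of the corresponding event with $\Omega$.

### 3.2 A hitting set for repairs

Suppose $J$ has width $\rho$ and $|D(\theta_0,\cdot)|\ge\epsilon/8$ on $7J$. Then $D(\theta_0,\cdot)$ has constant sign there. The *bump* at $(\theta_0,J)$ is

$$e=-\operatorname{sgn}(D)\,A(\rho)\,\beta_{\theta_0,J}.$$

We write $A_e=A(\rho)$ for its height. Bumps are nonrandom. For a set $M$ of bumps, put $Z_M=Z+\sum_{e\in M}e$ and $g_M=g_{Z_M}$.

On $\Omega$, Proposition 1 and (B2) give two facts for directions with $\|\theta-\theta_0\|_\infty\le c_0\rho$. First, the bump at $(\theta_0,J)$ exists whenever $|Z(\theta,\cdot)|$ exceeds $\epsilon/3$ somewhere in $J$. Second, let $M$ consist of $O(1)$ bumps at $\theta_0$, each with a width satisfying this inequality. Then

$$|Z_M(\theta,t)|=|Z(\theta,t)|-\sum_{e\in M}|e(\theta,t)|,\tag{6}$$

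and $|e(\theta,\cdot)|=A_e$ on the block of $e$. Indeed, wherever $e(\theta,t)\ne0$, the field $Z$ has the opposite sign and has modulus at least $\epsilon/16$.

Now fix nonrandom data: a closed set $Q\subseteq\Theta$, a tolerance $\tau\in[\epsilon/2,2]$, a constant $k$, a number $\Delta$, and a family $E$ of $m^{O(1)}$ bumps with $O(1)$ distinct widths. We require two conditions.

- **(H1)** $\Lambda^3\sqrt{\max_eA_e/m}\le\Delta\le\min_eA_e$.
- **(H2)** For every constant $\lambda>0$, every $\theta\in Q$ and every block $J$, only $O(1)$ bumps $e\in E$ of the same width as $J$ have $|e(\theta,t)|\ge\lambda\Delta$ for some $t\in J$.

A *repair* is a set $M\subseteq E$ with $|M|\le k$ for which some $w\in\mathbb R_+Q$ satisfies

$$L(w)<V_Q(\tau)\quad\text{and}\quad g_M(w)\le\tau-\Delta .$$

The family $E$ is *monotone* if, on $\Omega$, we have $g_Y\le g_M$ on $\mathbb R_+Q$ for all sets $M\subseteq Y\subseteq E$ of bounded size.

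**Proposition 4 (Hitting set).** *Under (H1) and (H2), with probability $1-O(1/N)$ some set of at most $N$ bumps meets every repair. If $E$ is monotone, the probability is $1-O(m^{-c})$ for every $c>0$.*

*Proof.* Put $\tau_i=\tau-i\Delta/k$. Call $M\subseteq E$ *improving* if $|M|\le k$ and some $w\in\mathbb R_+Q$ has $L(w)<V_Q(\tau)$ and $g_M(w)\le\tau_{|M|}$. Every repair is improving, and the empty set is not. Hence the union $H$ of all inclusion-minimal improving sets meets every repair.

Let $j=1$ in general, and let $j$ be any constant if $E$ is monotone. We apply Proposition 2 to the perturbations $\sum_{e\in X}e$ with $|X|\le jk$. By (H1), $\eta\le\Delta/\Lambda$. Work on the intersection $\Omega_1$ of $\Omega$ with the event of Proposition 3 for this family. We show that on $\Omega_1$, every union $X$ of at most $j$ minimal improving sets is recoverable.

*The decoder.* Given a sample with field $Z'$, the decoder starts from $X'=\emptyset$ and performs at most $jk$ steps of the following form.

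1. Choose $R\subseteq X'$ and $i\in[k]$, and set $F=Z'-\sum_{e\in R}e$.
2. Let $w^*$ be the lexicographically first minimizer of $L$ over $\{w\in\mathbb R_+Q:g_F(w)\le\tau_i+\eta\}$. Stop if $w^*=0$. Otherwise let $\theta^*$ be its direction.
3. Call $e\in E$ *visible* if, for some $t$,
$$|e(\theta^*,t)|\ge\frac{\Delta}{2jk^2}\quad\text{and}\quad|F(\theta^*,t)|\ge\tau-(jk+2)A_e .$$
If at most $C_1$ bumps are visible, choose one and add it to $X'$. Otherwise stop.

The constant $C_1$ is fixed below. The decoder lists all sets $X'$ that some sequence of choices produces, so its list has bounded size. It uses the same loss $L$ as the original problem, because relabeling does not change the pairs $(x_i,y_i)$.

*A new element of $X$ is visible.* Suppose $\sup|Z'-Z_X|\le\eta$ and the decoder has reached $X'\subsetneq X$. Choose a minimal improving set $M\subseteq X$ with $M\not\subseteq X'$. Take $R=X'\setminus M$ and $i=|M|$, and put $Y=X\setminus R$. Then $M\subseteq Y$ and $\sup|F-Z_Y|\le\eta$.

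A model $w$ witnessing that $M$ is improving satisfies $g_Y(w)\le\tau_i$. For $j=1$ this holds because $Y=M$, and otherwise it follows from monotonicity. So $w$ is feasible in step 2, and

$$L(w^*)<V_Q(\tau)\le L(0),\qquad g_Y(w^*)\le\tau_i+2\eta .\tag{7}$$

The set $M'=M\cap X'$ is a proper subset of $M$, so it is not improving. Hence some $t$ satisfies

$$|Z_{M'}(\theta^*,t)|>\tau_{|M'|}\ge\tau_i+\Delta/k .$$

Now $Y\setminus M'=X\setminus X'$. By (7), the bumps in this set have combined effect at least $\Delta/k-2\eta\ge\Delta/(2k)$ at $(\theta^*,t)$. Let $e$ be the one of largest modulus at that point. Then $|e(\theta^*,t)|\ge\Delta/(2jk^2)$, and

$$|F(\theta^*,t)|\ge\tau-\Delta-jk\,|e(\theta^*,t)|-\eta\ge\tau-(jk+2)A_e .$$

Thus $e\in X\setminus X'$ is visible.

*Few bumps are visible.* Fix a width $\rho$ occurring in $E$. By (7), $|Z_Y(\theta^*,\cdot)|\le\tau+NA(\rho)$ everywhere. A threshold $t$ that makes a bump of this width visible has $|Z_Y(\theta^*,t)|\ge\tau-NA(\rho)$. Such thresholds lie in $[-T,T)$, and by Proposition 3 they lie in $O(1)$ blocks. Condition (H2) then bounds the number of visible bumps by a constant, which we take as $C_1$.

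The decoder can therefore add an element of $X\setminus X'$ at every step, so $X$ is recoverable.

*Counting.* Every $j$-element subset of $H$ lies in such a union $X$, and each $X$ has at most $2^{jk}$ subsets. Proposition 2 gives

$$\mathbb E\Big[\mathbf 1_{\Omega_1}\tbinom{|H|}{j}\Big]=O(1).$$

Hence $\mathbb P(|H|>N)\le O(N^{-j})+\mathbb P(\Omega_1^c)$. Taking $j=1$, or $j\ge c/\gamma$ in the monotone case, completes the proof. ∎

The first application locates the nearly optimal directions.

**Corollary 1 (Few critical directions).** *Let $\rho$ be admissible, and let $\Delta=A(\rho)/3$. Call $w$ critical if $g(w)\le\epsilon+\Delta$ and $L(w)<V(\epsilon-\Delta)$. With probability $1-O(1/N)$, the directions of all critical models lie in $N$ cubes of side $c_0\rho$.*

*Proof.* Take $Q=\Theta$, $\tau=\epsilon-\Delta$ and $k=k_0$. Let $E$ consist of all bumps of width $\rho$ at the centers of the cubes of side $c_0\rho$. Condition (H1) holds because $A(\rho)\ge N^2/m$, and (H2) follows from (B3).

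Work on $\Omega_0$. Let $w$ be critical, with direction $\theta$ in the cube centered at $\theta_0$. By Proposition 3, at most $k_0$ blocks contain a threshold with $|Z(\theta,t)|>\epsilon-2\Delta$. Let $M$ be the set of bumps at $\theta_0$ on these blocks. By (6), $g_M(w)\le\epsilon-2\Delta=\tau-\Delta$. So $M$ is a repair, and the hitting set contains a bump at $\theta_0$. ∎

## 4 Branch-and-cut algorithm

### 4.1 Bounding a node

The second application of Proposition 4 shows that a node needs few non-convex cuts.

**Proposition 5 (Node bounds).** *Let $Q$ be a cube of side $r\in[1/m,N^{-13}]$, and let $\tau\in[\epsilon/2,1]$. There is a procedure that, with probability $1-O(m^{-c})$ for every $c>0$, uses $O(m\Lambda N^{O(n)})$ operations and returns a number $v_Q(\tau)$ with*

$$V_Q(\tau+2\delta(r))\le v_Q(\tau)\le V_Q(\tau).\tag{8}$$

*The constants are uniform in $Q$ and $\tau$.*

*Proof.* We work on $\Omega_0$ and distinguish two cases.

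**Case $r\le m^{-1/3}$.** For each $t$, let $\tilde Z(\cdot,t)$ be the affine function that interpolates $Z(\cdot,t)$ at one vertex of $Q$ and its $n-1$ neighbors. Since $r^2\le\sigma(r)$, Proposition 1 gives

$$|Z-\tilde Z|=O(r^2+\Lambda^2\sigma(r))\le\delta(r)/2\quad\text{on }Q\times\mathbb R .$$

Let $v_Q(\tau)$ be the minimum of $L$ over $w=0$ and the models whose direction $\theta\in Q$ satisfies $|\tilde Z(\theta,t)|\le\tau+\delta(r)/2$ for all $t$. Then (8) holds.

As $t$ varies, only $O(m)$ different affine functions occur. Multiplying each constraint by $\|w\|_\infty$, which is linear on $\mathbb R_+Q$, makes it linear in $w$. We obtain a convex quadratic program in fixed dimension with $O(m)$ constraints, which is solvable in $O(m)$ operations (Megiddo, 1984).

**Case $r>m^{-1/3}$.** We generate polynomial cuts at several scales.

*Cuts.* For a power of two $s\in[r,1/N]$, a *patch* of side $s$ is the product of the cube of side $s$ containing $Q$ with a closed dyadic interval $I$ of length $s$. Let $\tilde Z$ interpolate $Z$ on the regular grid of the patch, with degree $p=\lceil1/\gamma\rceil$ in each variable. Interpolation has bounded norm and reproduces polynomials of degree $p$. By Proposition 1,

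$$|Z-\tilde Z|=O(s^{p+1}+\Lambda^2\sigma(s))\le\delta(s)/2$$

on the patch. The *cut* of the patch is the condition

$$|\tilde Z(\theta,t)|\le\tau+\delta(s)/2\quad\text{for all }t\in I .$$

Every $\theta\in Q$ with $g(\theta)\le\tau$ satisfies the cut. Conversely, the cut implies $|Z(\theta,\cdot)|\le\tau+\delta(s)$ on $I$.

*Scales.* Put $s_\nu=N^{2(K-\nu)}r$ for $0\le\nu\le K$, and $\rho_\nu=N^{12}s_\nu$ for $1\le\nu\le K$. Here $K$ is the largest integer with $\rho_1\le1/N$. Then $1\le K=O(1)$ and $N^{-13}<s_0\le N^{-11}$. Moreover,

$$s_K=r,\qquad A(\rho_\nu)=\delta(s_{\nu-1}).$$

A block of width $\rho_\nu$ is *violated* by $\theta$ if $|Z(\theta,t)|>\tau+\delta(s_\nu)$ for some $t$ in it. It is *maximal* if no larger violated block contains it.

*Procedure.* Start with the cuts of side $s_0$ that cover $[-\Lambda,\Lambda]\supseteq[-T,T]$. Perform at most $N+1$ rounds. In each round, minimize $L$ over $w=0$ and the models whose direction lies in $Q$ and satisfies the current cuts. Stop if the minimizer is zero or violates no block. Otherwise, for each maximal violated block, of width $\rho_\nu$ say, add the $N^{12}$ cuts of side $s_\nu$ that cover it. Return the last minimum value as $v_Q(\tau)$.

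All cuts are valid, so $v_Q(\tau)\le V_Q(\tau)$. If the stopping rule applies, the minimizer has $g(w)\le\tau+\delta(r)$, and (8) follows. It remains to treat the case of $N+1$ full rounds.

*Each round selects a bounded number of blocks.* Let $\theta$ be the direction of the minimizer. Remove from $[-T,T)$ the maximal violated blocks of widths $\rho_1,\dots,\rho_{\nu-1}$. On the remainder,

$$|Z(\theta,\cdot)|\le\tau+\delta(s_{\nu-1})=\tau+A(\rho_\nu).\tag{9}$$

For $\nu=1$ this follows from the initial cuts. For $\nu>1$ it holds because the remainder consists of unviolated blocks of width $\rho_{\nu-1}$. By Proposition 3, each interval of the remainder contains at most $k_0$ violated blocks of width $\rho_\nu$. By induction, there are at most $k=(k_0+1)^K$ maximal violated blocks in total.

*The rounds give disjoint repairs.* Let $E$ consist of the bumps at the center of $Q$ with widths $\rho_1,\dots,\rho_K$. Apply Proposition 4 with tolerance $\tau+2\delta(r)$ and $\Delta=\delta(r)$. Condition (H1) holds because all heights lie in $[N\Delta,\,m^{-1/2}]$ and $\Delta\ge m^{-2/3}$. Since $r\le c_0\rho_K$, property (B2) gives (H2), and (6) gives monotonicity. So, with probability $1-O(m^{-c})$, some $N$ bumps meet every repair.

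In a given round, let $M$ be the set of bumps on the maximal violated blocks. By (6) and (9), $|Z_M(\theta,\cdot)|\le\tau$ on those blocks. Elsewhere it is at most $\tau+\delta(r)$. Therefore $M$ is a repair whenever the value of that round is below $V_Q(\tau+2\delta(r))$.

The values do not decrease from round to round. If the last one were below $V_Q(\tau+2\delta(r))$, all $N+1$ rounds would give repairs. These repairs are disjoint, because a block cannot be violated after its cuts are added. This contradicts the size of the hitting set and proves (8).

*Cost.* There are $O(\Lambda N^{13})$ cuts. Eliminating $t$ turns each into a formula of bounded size in polynomials of bounded degree. A polynomial of bounded degree can be minimized over a set described by $S$ such polynomials in $n$ variables using $O(S^{O(n)})$ operations, with an exponent independent of the degree (Basu, Pollack and Roy, 2006, Chapter 14). The violated blocks are found by sorting the predictions, in $O(m\Lambda)$ operations per round. ∎

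### 4.2 Solving a leaf

**Proposition 6.** *On $\Omega_0$, for every cube $Q$ of side $r\in[1/m,4/m)$, a model attaining $V_Q(\epsilon)$ can be found in $O(m\Lambda N^{O(n)})$ operations.*

*Proof.* Let $\theta_0$ be the center of $Q$. By Proposition 1, $|Z(\theta,t)-Z(\theta_0,t)|\le\delta(r)$ on $Q\times\mathbb R$. If $g(\theta_0)>\epsilon+\delta(r)$, no direction in $Q$ is feasible, and we return $w=0$.

Otherwise, let $S$ be the union of the blocks of width $N^{12}r$ in which $|Z(\theta_0,\cdot)|$ exceeds $\epsilon-\delta(r)$. By Proposition 3 there are at most $k_0$ such blocks. Every $\theta\in Q$ satisfies the constraints at all thresholds outside $S$.

Call observation $i$ *relevant* if $\{\theta^\top x_i:\theta\in Q\}$ meets the closure of $S$. Applying (3) to pairs of vertices of $Q$ shows that $O(N^{12})$ observations are relevant. Subdivide $Q$ by the hyperplanes on which two relevant predictions coincide, or on which one equals an endpoint of a block of $S$. There are $N^{O(n)}$ relatively open faces, and $\sup_{t\in S}|Z(\theta,t)|$ is constant on each.

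Test one point of each face for feasibility by sorting. By lower semicontinuity, the closure of a feasible face is feasible. Minimize $L$ over the polyhedral cone generated by each such closure. Return the best of these models and $w=0$. ∎

### 4.3 The algorithm

> **Algorithm 1 (Exact fair regression).**
>
> 1. Set $r=N^{-13}$, and let $\mathcal Q$ be the family of all cubes of side $r$.
> 2. While $r\ge4/m$:
>    - For each $Q\in\mathcal Q$, compute $\mathrm{lo}(Q)=v_Q(\epsilon)$ and $\mathrm{up}(Q)=v_Q(\epsilon-4\delta(r))$.
>    - Let $Q^*$ minimize $\mathrm{up}$. Keep $Q^*$ and every $Q$ with $\mathrm{lo}(Q)<\mathrm{up}(Q^*)$.
>    - Replace $\mathcal Q$ by the subcubes of side $r/4$ of the kept cubes, and replace $r$ by $r/4$.
> 3. Solve each $Q\in\mathcal Q$ by Proposition 6, and return the best model.

*Proof of Theorem 1.* There are $O(m^n)$ pairs $(Q,\tau)$ on which the algorithm could call Proposition 5. By a union bound, with probability $1-O(m^{-c})$ the event $\Omega_0$ holds and Proposition 5 succeeds for all of them. Assume this is the case.

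*Correctness.* We claim that, whenever the current side is $r$,

$$V(\tau)=\min_{Q\in\mathcal Q}V_Q(\tau)\quad\text{for all }\tau\in[\epsilon-4\delta(r),\,\epsilon].\tag{10}$$

This holds initially. If $Q$ is discarded and $\tau\in[\epsilon-2\delta(r),\epsilon]$, then (8) gives

$$V_Q(\tau)\ge V_Q(\epsilon)\ge\mathrm{lo}(Q)\ge\mathrm{up}(Q^*)\ge V_{Q^*}(\epsilon-2\delta(r))\ge V_{Q^*}(\tau).$$

Since $4\delta(r/4)=2\delta(r)$, identity (10) is preserved. Taking $\tau=\epsilon$ at the end shows that the output is a global minimizer of (FR).

*Running time.* The first iteration has $O(N^{13(n-1)})$ cubes. In any iteration, (8) and (10) give $\mathrm{up}(Q^*)\le V(\epsilon-4\delta(r))$. Every kept cube $Q\ne Q^*$ therefore satisfies

$$V_Q(\epsilon+2\delta(r))\le\mathrm{lo}(Q)<V(\epsilon-4\delta(r)).$$

The width $\rho=N^{12}r$ is admissible, and $A(\rho)/3=N\delta(r)/3\ge4\delta(r)$. So $Q$ contains a direction that is critical in the sense of Corollary 1. With probability $1-O(\Lambda/N)$, each of the $O(\Lambda)$ iterations therefore keeps only $O(N^{1+12(n-1)})$ cubes.

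By Propositions 5 and 6, the total cost is $O(m\Lambda^2N^{O(n)})$. The exponent of $N$ does not depend on $\gamma$. Choosing $\gamma$ small in terms of $n$ and $\zeta$ gives $O(m^{1+\zeta})$. ∎

**Remark 1.** The inequalities of Deza et al. are valid for every dataset, so their method certifies optimality. Our cuts are valid with high probability over the sample. A run of Algorithm 1 on arbitrary data does not provide such a certificate.

## 5 Comparisons and extensions

### 5.1 Worst-case inputs

Theorem 1 cannot be expected to hold for all inputs. Deza et al. point to maximum feasible subsystems as a source of hardness for the grid problem. The same source works for (FR) and preserves the dimension up to one.

**Proposition 7.** *Unless the exponential time hypothesis fails, no algorithm solves (FR) with $\epsilon=3/8$ on all rational inputs in time $m^{o(n)}$ times a polynomial in the input length.*

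*Proof.* Consider inequalities $c_i^\top v\le d_i$, $i\in[s]$, in $v\in\mathbb R^{n-1}$. Under the hypothesis, deciding whether some $v$ violates at most $k$ of them is not possible in time $s^{o(n)}$ (Giannopoulos, Knauer and Rote, 2009). After adding trivially true inequalities, we may assume $k\le s/2$. Put $B=3s-4k\ge s$.

Let $\mathbf e$ be the last coordinate vector. The protected group consists of the points $(c_i,-d_i-1)$ with response $0$, and $B$ copies of $\mathbf e$ with response $1$. The other group consists of $B+s$ copies of $-\mathbf e$ with response $0$. Then

$$L(w)-L(0)=\sum_i(w^\top x_i)^2-2Bw_n .$$

Since $g$ is invariant under positive scaling, the optimal value is below $L(0)$ exactly when some $w=(v,1)$ is feasible.

For such a model, the selection rates of the two groups differ by at most $s/(B+s)\le1/2$ at thresholds below $-1$. Among the other thresholds, the largest difference occurs at $-1$. It equals $(B+j)/(B+s)\ge1/2$, where $j$ is the number of inequalities violated by $v$. The groups have equal size, so $g(w)=(B+j)/(2(B+s))$. This is at most $3/8$ exactly when $j\le k$. ∎

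### 5.2 Extensions

The proof of Theorem 1 uses only that $L$ is a positive definite quadratic determined by the pairs $(x_i,y_i)$. It therefore covers ridge regression. It also covers an intercept, which does not affect $g$ and can be eliminated by minimizing the loss over it.

The probabilistic arguments need less: $L$ may be any continuous coercive function determined by those pairs, such as the ridge-regularized logistic loss. Under (S) and (O), Algorithm 1 then finds the global optimum, with probability tending to one, by solving $O(m^\zeta)$ subproblems. Each minimizes $L$ over a polyhedral cone or over a cone described by $O(m^\zeta)$ polynomial cuts. We have bounded the cost of these subproblems only for quadratic losses.

## 6 Conclusion

For a fixed number of features and a fixed positive tolerance, least squares regression under demographic parity at all thresholds can be solved exactly in almost linear time, with high probability, on samples from any smooth population with overlapping groups. The group labels supply enough randomness to leave few competitive directions, and few thresholds that matter in each node.

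The result is asymptotic. Its constants grow very quickly with $n$ and $1/\zeta$, and we have not tested the algorithm computationally. The proof does not cover $\epsilon=0$, discrete features, or more than two groups. It remains to be seen whether cuts that are valid with high probability can also speed up existing mixed-integer solvers at practical sample sizes.
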